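# EXACT CONSTANTS FOR INTEGRATED RISK OVER A RANGE OF SAMPLE SIZES IN THE WHITE NOISE MODEL

Claude

*Autonomous unpublished manuscript*

*We determine how large a lower bound for integrated squared error can be when one function must attain it at every sample size in a long range. Under a mild condition on the range, the exact asymptotic constant is found in closed form for functions with a bounded kth derivative, and for functions whose kth derivative is a nonnegative measure of bounded mass. The same constants govern the logarithmically averaged risk. For that risk, linear estimators of a Lipschitz function lose exactly the factor $(3\pi^2/16)^{1/3}$.*

## 1. Introduction

Suppose that
$$dY_t=f(t)\,dt+n^{-1/2}\,dW_t,\qquad 0\le t\le1,\quad f\in\mathbf F\subseteq L_2[0,1],$$
where $W$ is Brownian motion and $n$ is the sample size. A procedure $\delta$ specifies an estimator $\delta_n$ for each $n$. Fix an integer $k\ge1$ and put
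$$p=2k+1,\qquad q=1/p,\qquad r_n(\delta,f)=n^{1-q}E\|\delta_n-f\|^2,$$
where $\|\cdot\|$ is the $L_2$ norm.

Low (1993) bounded the minimax risk from below by inscribing in $\mathbf F$ a rectangle of rescaled bumps, and from above by estimating separately on short intervals. For $k=1$ and periodic functions with $|f'|\le M$, he placed the normalized minimax risk asymptotically between $0.196M^{2/3}$ and $0.424M^{2/3}$. The upper constant comes from Pinsker's (1980) theorem for ellipsoids.

Low's rectangle changes with $n$. We ask how much of his lower bound can hold at a single function. For integers $n_0<n_1$ let $\Lambda=\log(n_1/n_0)$ and define
$$R_{\min}(\mathbf F)=\inf_\delta\sup_{f\in\mathbf F}\min_{n}r_n(\delta,f),\qquad
R_{\rm av}(\mathbf F)=\inf_\delta\sup_{f\in\mathbf F}\frac{\sum_n r_n(\delta,f)/n}{\sum_n1/n},$$
where $n$ runs from $n_0$ to $n_1$. Clearly $R_{\min}\le R_{\rm av}$. Unless otherwise stated, limits are taken as
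$$\Lambda\to\infty,\qquad n_0/(\log n_1)^{2k+2}\to\infty. \tag{1}$$
With $\mathrm B$ the beta function, set
$$\kappa=\frac{(p\pi)^q}{p\sin(\pi q)},\qquad
\gamma=\frac{4(2k-1)}{(2k+1)\,\mathrm B\big(\frac12,\frac12+\frac1{2k-1}\big)^2}.$$
We prove that $\Lambda^qR_{\min}$ and $\Lambda^qR_{\rm av}$ both converge to
$$\kappa(\gamma M^2)^q\qquad\text{for the class } |f^{(k)}|\le M, \tag{2}$$
$$\kappa\Big(\frac{2k+1}{2k-1}M^2\Big)^q\qquad\text{for the class } f^{(k)}\ge0,\ \textstyle\int f^{(k)}\le M. \tag{3}$$
The second class consists of monotone functions when $k=1$ and of convex functions when $k=2$. If only affine estimators are allowed, then $\Lambda^qR_{\rm av}$ for the first class tends to $\kappa M^{2q}$ instead.

For example, once $N$ is large, every procedure has an $M$-Lipschitz function $f$ at which
$$E\|\delta_n-f\|^2\ge0.662\,M^{2/3}n^{-2/3}(\log N)^{-1/3}\qquad\text{for every }n\in[N,N^2].$$
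With $0.663$ in place of $0.662$ this is false.

The closest earlier work concerns risk at a fixed function. Birgé (1986) and Antos, Györfi and Kohler (2000) give lower bounds that hold along a subsequence of sample sizes. Brown, Low and Zhao (1997) show that in nonparametric problems every parameter can be a point of superefficiency. Our lower bound holds at all sample sizes in the range, and its constant is exact.

Exact constants for Lipschitz classes are known under supremum norm loss [Korostelev (1993), Donoho (1994)]. Under integrated squared error the exact theory covers ellipsoids, hyperrectangles and Besov bodies [Pinsker (1980), Donoho, Liu and MacGibbon (1990), Donoho and Johnstone (1998)]. These sets are defined by the sizes of coefficients in an orthonormal basis, whereas the classes in (2) and (3) are defined by pointwise constraints. We do not determine their minimax constants at a single sample size.

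The constants arise as follows. The averages of $f^{(k)}$ over nested intervals form a martingale, and increasing $\log n$ uncovers its increments one scale after another. A local variance rate $a$ produces a risk proportional to $a^q$. One is therefore led to maximize $E\int_0^1a_t^q\,dt$ over martingales confined to an interval. For a bounded interval this control problem was solved by Backhoff-Veraguas and Zhang (2024), in a line of work started by a question of Aldous. Our contribution is to show that its value is the statistical constant. The proofs below are self-contained and do not rely on this informal description.

## 2. Rescaling and the structure of F

Write $\mathcal P_j$ for the polynomials of degree at most $j$, and $J$ for $k$-fold integration from $0$, applied to functions or measures on $[0,1)$. Translating $\mathbf F$ by a known function changes none of our risks. Put
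$$d_n=(n/\Lambda)^q,\qquad c_0=\int_0^\infty\frac{dx}{1+x^p}=\frac{\pi q}{\sin\pi q}.$$
Then $\kappa=c_0(p/\pi^{2k})^q$, and (1) implies $d_{n_0}/\log n_1\to\infty$. Integration by parts gives
$$\int_0^\infty\frac{x^p\,dx}{(1+x^p)^2}=qc_0,\qquad\int_0^\infty\frac{dx}{(1+x^p)^2}=(1-q)c_0. \tag{4}$$

We use the rescaling of Low (1993). On an interval $Q=[t_0,t_0+|Q|)$ write
$$f(t)=|Q|^kF_Q\big((t-t_0)/|Q|\big). \tag{5}$$
Observing $Y$ on $Q$ is equivalent to observing $F_Q$ on $[0,1)$ with sample size
$$\nu=n|Q|^p=\Lambda z^p,\qquad\text{where } z=|Q|d_n. \tag{6}$$
Moreover, $n$ times the loss on $Q$ equals $\nu$ times the loss for $F_Q$.

Both bounds involve the equation
$$u''=-2q\,u^{-2k}. \tag{7}$$
Let $u$ be its even positive solution with $u(0)=\gamma^q$. It satisfies
$$u'^2=\frac{4q}{2k-1}\big(u^{1-2k}-u(0)^{1-2k}\big).$$
Separating variables shows that $u$ reaches zero at distance
$$u(0)^{p/2}\,\mathrm B\big(\tfrac12,\tfrac12+\tfrac1{2k-1}\big)\big/\sqrt{4q(2k-1)}=1$$
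from the origin. The function $v=u^{p/2}$ satisfies $v'^2=\frac p{p-2}\{1-(u/u(0))^{2k-1}\}$. Hence
$$|v'|\le\sqrt3,\qquad v(x)\le\sqrt3\,(1-|x|),\qquad v'(-1)^2=p/(p-2). \tag{8}$$

**ASSUMPTION 1** (Lower bounds). There are $M>0$ and $x_0\in(-1,1)$ such that a translate of $\mathbf F$ contains every $f$ with Lipschitz $f^{(k-1)}$ that satisfies
$$f^{(j)}(0)=f^{(j)}(1)=0\quad(0\le j<k),\qquad |Mx_0+f^{(k)}|\le M\quad\text{a.e.}$$

**ASSUMPTION 2** (Upper bounds). There are a closed, possibly unbounded, interval $S$ with $\min S>0$ and a positive solution $U$ of (7) on $S$ such that:

(a) $U^{p/2}$ is Lipschitz, and $U(x)/x^{2q}$ is bounded away from $0$ and $\infty$ on $S$.

(b) For every $f$ in some translate of $\mathbf F$, the distributional derivative $f^{(k)}$ is a finite measure $\mu$ on $(0,1)$, and $X_Q=\mu(Q)/|Q|$ lies in $S$ for every interval $Q=[s,t)\subseteq[0,1)$.

(c) $U^*=\sup_fU(X_{[0,1)})$ is finite.

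**EXAMPLE 1.** Let $\mathbf F^1(k,M)$ be the set of $f$ for which $f^{(k-1)}$ is $M$-Lipschitz. Let $\mathbf F_1(k,M)$ be the subset on which $f,\dots,f^{(k-1)}$ vanish at $0$ and $1$. Take any class with
$$\mathbf F_1(k,M)\subseteq\mathbf F\subseteq\mathbf F^1(k,M),$$
such as Low's periodic class. Assumption 1 holds with $x_0=0$. For $M'>M$, adding $M't^k/k!$ gives Assumption 2 with
$$S=[M'-M,M'+M],\qquad U(x)=M'^{2q}u(x/M'-1),\qquad U^*\le(\gamma M'^2)^q .$$

**EXAMPLE 2.** Let $\mathbf F_+(k,M)$ be the set of $f$ for which $f^{(k)}$ is a nonnegative measure on $(0,1)$ of mass at most $M$. For $M'>M$, subtracting $Mt^k/k!$ gives Assumption 1 with bound $M'$ and $x_0=M/M'-1$. For $s>0$, adding $st^k/k!$ gives Assumption 2 with
$$S=[s,\infty),\qquad U(x)=\Big(\frac{px^2}{p-2}\Big)^q,\qquad U^*=U(M+s).$$

## 3. Lower and upper bounds

In each argument we first fix a small $\varepsilon\in(0,1/4)$, then choose a large integer $b$, and then pass to the limit (1). The *children* of an interval are its $b$ equal subintervals.

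### Lower bounds

We replace Low's bump by a random function that is hard to estimate over a wide range of sample sizes.

**LEMMA 1.** *For all large $b$ there is a centered Gaussian random function $G$ with the following properties.*

(a) *$G$ is constant on each child of $[0,1)$, is orthogonal to $\mathcal P_{k-1}$, and has $E\|G\|^2=1$.*

(b) *$JG$ has independent coordinates in an orthonormal system. Their variances $\chi_j$ satisfy*
$$\sum_j\frac{y\chi_j}{1+y\chi_j}\ge z(\kappa A^q-\varepsilon) \tag{9}$$
*whenever $b^\varepsilon\le z\le b^{1-\varepsilon}$, $0\le A\le3/\varepsilon$ and $y\ge pAz^p(\log b-1)$.*

**PROOF.** The step functions described in (a) form a space of dimension at least $b-k$. Let $\tilde s_1\ge\tilde s_2\ge\cdots$ be the singular values of $J$ on this space, with right singular functions $e_j$. For $j\le b-k$ we claim that
$$\tilde s_j\ge\{\pi(j+k)\}^{-k}\{1-(j+k)^2/b^2\}^{1/2}. \tag{10}$$

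Let $\varphi$ lie in the span of $\cos\pi it$, $0\le i<j+k$, and let $g$ be its average on each child. Wirtinger's inequality gives $\|\varphi-g\|\le(j+k-1)\|\varphi\|/b$, so $\varphi\mapsto g$ is injective. The condition $g\perp\mathcal P_{k-1}$ therefore leaves a space of dimension at least $j$. On it, $Jg$ and its first $k-1$ derivatives vanish at both endpoints, and
$$\|g\|^2=\langle g,\varphi\rangle=|\langle Jg,\varphi^{(k)}\rangle|\le\|Jg\|\{\pi(j+k)\}^k\|\varphi\|.$$
Since $\|g\|^2=\|\varphi\|^2-\|\varphi-g\|^2$, the max-min principle gives (10).

Let $c_b=\sum_{j\le b-k}1/j$ and take
$$G=\sum_{j\le b-k}(jc_b)^{-1/2}\xi_je_j,$$
with independent standard normal $\xi_j$. Then $\chi_j=\tilde s_j^2/(jc_b)$. For fixed $K$ and $z/K\le j\le Kz$, (10) gives
$$y\chi_j\ge(1-o(1))\,pA\pi^{-2k}(z/j)^p$$
uniformly as $b\to\infty$. For $A>0$ the left side of (9), divided by $z$, is thus at least
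$$\int_{1/K}^K\frac{dx}{1+\pi^{2k}x^p/(pA)}-o(1).$$
As $K\to\infty$ this integral tends to $\kappa A^q$, uniformly for $A\le3/\varepsilon$. The case $A=0$ is trivial. □

We next arrange copies of $G$ at many scales. Choose $K_b$ so large that $\bar G=G\,1\{\|G\|_\infty\le K_b\}$ satisfies
$$E\|G-\bar G\|^2\le\tfrac12b^{-2k},\qquad \operatorname{Cov}\bar G\succeq(1-\varepsilon)\operatorname{Cov}G. \tag{11}$$

Take $1/\varepsilon$ to be an integer. Divide $[0,1)$ into *regions* of length $\varepsilon$, numbered $i=0,\dots,1/\varepsilon-1$. Divide region $i$ into $\lceil\varepsilon d_{n_0}b^{-i\varepsilon}\rceil$ equal cells of level $0$. The cells of level $m+1$ are the children of those of level $m$. Put
$$m_*=\lfloor\Lambda/(p\log b)\rfloor+2.$$

Call a cell *tuned to $n$* if $b^\varepsilon\le|Q|d_n\le b^{1-\varepsilon}$. At level $m$ of region $i$,
$$\log_b(|Q|d_n)=i\varepsilon-m+\frac{\log(n/n_0)}{p\log b}+o(1).$$
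The shifts $i\varepsilon$ are equally spaced modulo $1$. Hence, for each $n\in[n_0,n_1]$, all but at most three regions have a tuned level. That level is unique and lies in $\{0,\dots,m_*-1\}$.

Attach independent copies $G_Q$ of $G$ to the cells of levels below $m_*$. Set $X_Q=x_0$ at level $0$. Given $X_Q$, choose an amplitude $\alpha_Q$ as a function of $X_Q$. Each child of $Q$ then receives the value of $X_Q+\alpha_Q\bar G_Q$ on the corresponding child of $[0,1)$. Finally, let $f$ be the sum over $Q$ of the functions $\alpha_QJ\bar G_Q$, each transferred to $Q$ by (5) and extended by zero.

By Lemma 1(a), $f^{(k-1)}$ is Lipschitz and $f$ satisfies the boundary conditions of Assumption 1. Also $x_0+f^{(k)}=X_Q$ on each cell $Q$ of level $m_*$.

**THEOREM 1.** *Under Assumption 1,*
$$\liminf\Lambda^qR_{\min}(\mathbf F)\ge\kappa M^{2q}u(x_0).$$

**PROOF.** Dividing the data by $M$ replaces $n$ by $nM^2$ and accounts for the factor $M^{2q}$. The argument does not need the rescaled sample sizes to be integers, so take $M=1$.

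*Step 1: the amplitudes.* At level $m$ set
$$\sigma_m^2=\frac1{(1+\varepsilon)m_*-m},\qquad \alpha_Q=\sigma_mv(X_Q),\qquad A_Q=m_*\alpha_Q^2 .$$
By (8), $A_Q\le3/\varepsilon$. Once $\sqrt3K_b\max_m\sigma_m<1$, (8) also keeps every $X_Q$ in $(-1,1)$. Thus $f\in\mathbf F$ for every realization.

Let $X_m$ be the value at the level $m$ cell containing a uniform random point of a given region. Then
$$X_{m+1}=X_m+\sigma_mv(X_m)\zeta_m,$$
where, given $X_m$, the variable $\zeta_m$ is centered, is bounded by $K_b$ and has second moment at most $1$. By (8), $v$ changes by a factor $1+O(\sigma_m)$ during this step, and by (7) so does $u''$. Since $u^{-2k}v^2=u$, Taylor's formula yields
$$Eu(X_{m+1})\ge\{1-q\sigma_m^2-O(\sigma_m^3)\}\,Eu(X_m).$$
Multiplying these inequalities gives $Eu(X_m)\ge(1-o(1))(\sigma_0/\sigma_m)^{2q}u(x_0)$, uniformly in $m<m_*$. The average of $A_Q^q$ over one level of one region therefore has expectation at least $(1-o(1))(1+\varepsilon)^{-q}u(x_0)$.

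Let $\Omega$ be the event that, in every region and at every level below $m_*$, the averages over cells satisfy
$$\operatorname{ave}A_Q^q\ge(1-2\varepsilon)u(x_0),\qquad\operatorname{ave}\|G_Q\|^2\le2,\qquad\operatorname{ave}\|G_Q-\bar G_Q\|^2\le b^{-2k}.$$
Each quantity is an average of i.i.d. variables of bounded variance, one for each level $0$ cell of the region. Chebyshev's inequality gives $P(\Omega^c)=O(m_*/d_{n_0})\to0$.

*Step 2: a Gaussian approximation.* Fix $n$ and write $f=f_0+Z+h$ as follows.

- $f_0$ contains all terms in regions without a tuned level, and all terms coarser than the tuned level in the other regions. Let $\mathcal A$ be generated by the corresponding $G_Q$.
- $Z$ is the sum of the terms of the tuned cells, with $G_Q$ in place of $\bar G_Q$.
- $h$ contains the resulting truncation errors and all finer terms.

Given $\mathcal A$, $Z$ is Gaussian with independent coordinates. If $f_0+Z$ were observed at sample size $n$, these coordinates would be independent and normal under the posterior. Write their posterior variances as $\rho_i/n$, so that $0\le\rho_i\le1$, and put $D=\sum\rho_i$.

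Apply (9) in each tuned cell with $y=\nu\alpha_Q^2=A_Qz^p\Lambda/m_*$, noting that $\Lambda/m_*\to p\log b$. On $\Omega$ we obtain
$$D\ge D_n:=(1-3\varepsilon)\{\kappa(1-2\varepsilon)u(x_0)-\varepsilon\}\,d_n .$$
We take $\varepsilon$ small enough that $D_n>0$.

Consider a region whose tuned cells have length $\ell$. Since $\|J\|\le1$, on $\Omega$ the norm of $h$ in that region is at most
$$(3/m_*)^{1/2}\ell^k\Big(b^{-k}+\sqrt2\sum_{i\ge1}b^{-ki}\Big)\le4(3/m_*)^{1/2}(\ell/b)^k.$$
Now $n\ell^{2k}=\Lambda z^{2k}d_n$ with $z\le b^{1-\varepsilon}$. For large $b$ it follows that, on $\Omega$,
$$n\|h\|^2\le48\,\varepsilon^{-1}p(\log b)\,b^{-2k\varepsilon}d_n\le\varepsilon^2D_n/8. \tag{12}$$

*Step 3: one function for all $n$.* Given a procedure $\delta$ and a realization of the $G_Q$, consider the event
$$\mathcal E_n=\{n\|\delta_n-f_0-Z\|^2\le(1-\varepsilon)D_n\}.$$
Suppose first that the data are generated from $f_0+Z$. Conditioning on the data and on $\mathcal A$ gives, for $s>0$,
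$$E\big[e^{-sn\|\delta_n-f_0-Z\|^2}\,\big|\,\mathcal A\big]\le\prod_i(1+2s\rho_i)^{-1/2}\le e^{-(s-s^2)D}.$$
With $s=\varepsilon/2$, this bounds the conditional probability of $\mathcal E_n$ by $e^{-\varepsilon^2D_n/4}$ on the $\mathcal A$-measurable event $\{D\ge D_n\}$.

For each realization, the Gaussian likelihood ratio and the Cauchy–Schwarz inequality give
$$P_f(\mathcal E_n)\le P_{f_0+Z}(\mathcal E_n)^{1/2}\,e^{n\|h\|^2/2}.$$
Average over the prior, using (12) and Jensen's inequality. By (1),
$$E\Big[1_\Omega\sum_{n=n_0}^{n_1}P_f(\mathcal E_n)\Big]\le n_1e^{-\varepsilon^2D_{n_0}/16}\to0,$$
uniformly in $\delta$. Some realization in $\Omega$ therefore has $P_f(\mathcal E_n)\le\varepsilon$ for every $n$. For this $f$ and every $n\in[n_0,n_1]$, (12) gives
$$nE\|\delta_n-f\|^2\ge(1-\varepsilon)\big(\sqrt{1-\varepsilon}-\varepsilon\big)^2D_n.$$
Since $\Lambda^qr_n=nE\|\delta_n-f\|^2/d_n$, letting $\varepsilon\downarrow0$ completes the proof. □

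### Upper bounds

On each cell we shrink coefficients in a singular basis of the integration operator, as in Speckman (1985). Compose $J$ with the projection onto $\mathcal P_k^\perp$. Let $s_j$ be the singular values of this operator. Its left singular functions $\varphi_j$ form an orthonormal basis of $\mathcal P_k^\perp$.

If the Fourier coefficients of $g$ of orders $\pm1,\dots,\pm l$ vanish, then $g-\int g$ has a periodic $k$-fold primitive of norm at most $\{2\pi(l+1)\}^{-k}\|g\|$. Hence $s_{2l+1}\le\{2\pi(l+1)\}^{-k}$, and so
$$s_j\le(\pi j)^{-k}\qquad\text{for all } j. \tag{13}$$

Let $H(x)=x^p/(1+x^p)$. The *filter with cutoff $\lambda$* keeps the empirical projection on $\mathcal P_k$ and multiplies the empirical coefficient of $\varphi_j$ by $1-H(j/\lambda)$. At sample size $\nu$, (4) shows that $\nu$ times its risk at $F$ is at most
$$k+1+(1-q)c_0\lambda+\nu\beta_\lambda(F),\qquad\text{where }\ \beta_\lambda(F)=\sum_jH(j/\lambda)^2\langle F,\varphi_j\rangle^2. \tag{14}$$
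The squared bias $\beta_\lambda$ decreases in $\lambda$.

**LEMMA 2.** *Let $a,\ell>0$, $z_n=\ell d_n$ and $\lambda_n=(pa/\pi^{2k})^qz_n$. Let $\mathcal N$ be a set of positive integers on which $\lambda_n\le\lambda^*$, where $\lambda^*\ge1$, and put*
$$B(F)=\sum_{n\in\mathcal N}n^{-1}z_n^{2k}\beta_{\lambda_n}(F).$$
*Then $B^{1/2}$ is a continuous seminorm on $L_2$ that vanishes on $\mathcal P_k$. With $C$ depending only on $k$, the following hold.*

(a) *$B(Jg)\le q\kappa a^{q-1}\|g\|^2$ for all $g\in L_2$.*

(b) *If $g$ has mean zero on each of $N$ equal subintervals of $[0,1)$, then*
$$B(Jg)\le Ca^{q-1}\min\{\lambda^*/N,\ (\lambda^*)^{2k}/N^2\}\,\|g\|^2.$$

(c) *If $\mu\ge0$ has mass $X$ and $\lambda$ is a positive integer, then $\beta_\lambda(J\mu)\le4X^2/\lambda$.*

**PROOF.** The bound $\beta_\lambda(F)\le\|F\|^2$ gives
$$B(F)\le Ca^{q-1}(\lambda^*)^{2k}\|F\|^2, \tag{15}$$
and the seminorm assertions follow.

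(a) The function $n\mapsto n^{-1}z_n^{2k}H(j/\lambda_n)^2$ is decreasing, so its sum is at most its integral over $(0,\infty)$. Substituting $x=j/\lambda_n$ and using (4), this integral equals $q\kappa a^{q-1}(\pi j)^{2k}$. Now apply (13).

(b) The first primitive of $g$ vanishes at the division points, so its norm is at most $\|g\|/N$. Thus $\|Jg\|\le\|g\|/N$, and (15) gives the second bound.

For the first bound we may assume $\lambda^*\le N$, by (a). Let $g_1$ be the Fourier sum of $g$ of order $l=\lfloor\sqrt{\lambda^*N}\rfloor$. Integrating by parts in $\|g_1\|^2=\langle g,g_1\rangle$ gives $\|g_1\|\le2\pi l\|g\|/N$. Modulo $\mathcal P_k$, the function $J(g-g_1)$ has norm at most $(l+1)^{-k}\|g\|$. Apply (a) to $g_1$ and (15) to the remainder.

(c) Let $g$ be the density obtained by averaging $\mu$ over $\lambda$ equal intervals. Then
$$\|g\|^2\le\lambda X^2,\qquad\|J\mu-Jg\|^2\le X^2/\lambda. \tag{16}$$
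The second bound holds because, on each interval, the first primitives differ by at most the mass of that interval. Since $H(x)\le x^k$, (13) gives $H(j/\lambda)s_j\le1/\lambda$. Hence $\beta_\lambda(Jg)\le X^2/\lambda$, and (c) follows. □

From now on, *cells* are $[0,1)$ and its descendants. The partition and the cutoffs can be chosen from the data by a standard penalization argument; compare Donoho (1997) and Barron, Birgé and Massart (1999).

**LEMMA 3.** *There is a procedure $\delta$, depending only on $k$, $\varepsilon$ and $b$, with the following property. For every $f$ and $n$, every finite partition $\Pi$ of $[0,1)$ into cells, and all positive integers $\lambda_Q$,*
$$(1-\varepsilon)^2nE\|\delta_n-f\|^2\le\sum_{Q\in\Pi}\Big\{k+1+(1-q)c_0\lambda_Q+\frac6{\varepsilon^2}\log(2+2\lambda_Q)+n|Q|^p\beta_{\lambda_Q}(F_Q)\Big\}. \tag{17}$$

**PROOF.** Index the pairs $(\Pi,(\lambda_Q))$ by $i$ and put $L_i=\sum_{Q\in\Pi}2\log(2+2\lambda_Q)$. Splitting cells according to fair coin tosses produces $\Pi$ with probability at least $4^{-|\Pi|}$. Also $\sum_{\lambda\ge1}(1+\lambda)^{-2}<1$. Hence $\sum_ie^{-L_i}\le1$.

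Using an auxiliary Brownian motion, split $Y$ into independent observations $Y'$ and $Y''$ with sample sizes $(1-\varepsilon)n$ and $\varepsilon n$. Let $\hat f_i$ apply the prescribed filters to $Y'$, cell by cell. Choose as $\delta_n$ the first $\hat f_i$ that comes within $1/n$ of minimizing
$$\|\hat f_i\|^2-2\int\hat f_i\,dY''+\frac{2L_i}{\varepsilon^2n}.$$
Up to a term free of $i$, this criterion equals $(1-\varepsilon)\|\hat f_i-f\|^2-Z_i$, where
$$Z_i=\frac2{\sqrt{\varepsilon n}}\int(\hat f_i-f)\,dW''-\varepsilon\|\hat f_i-f\|^2-\frac{2L_i}{\varepsilon^2n}$$
and $W''$ is the Brownian motion driving $Y''$. Since $E\exp(\varepsilon^2nZ_i/2)=e^{-L_i}$, Jensen's inequality gives $E\sup_iZ_i\le0$. For each $i$, therefore,
$$(1-\varepsilon)nE\|\delta_n-f\|^2\le nE\|\hat f_i-f\|^2+2L_i/\varepsilon^2+1.$$
Now use (6) and (14). Averaging over the auxiliary randomness does not increase the risk. □

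**THEOREM 2.** *Under Assumption 2,*
$$\limsup\Lambda^qR_{\rm av}(\mathbf F)\le\kappa U^*.$$

**PROOF.** We choose partitions and cutoffs in (17) that depend on $f$. We then charge the resulting risk to the decrease of a concave function along the martingale $X_Q$, in the manner of Burkholder (1984). All estimates are uniform in $f$. Constants $C$ may depend on $k,S,U,U^*$ and $\varepsilon$. Constants $C_b$ may also depend on $b$.

*Step 1: the partitions.* Put $w_Q=|Q|X_Q^{2q}$, and write $Q'$ for the parent of $Q$. Since $X_Q\le bX_{Q'}$, we have $w_Q\le b^{2q-1}w_{Q'}$. The maximal cells with $w_Qd_n<b^{1+\varepsilon}$ thus form a finite partition $\Pi_n$. It is nontrivial in the limit, because $d_{n_0}\to\infty$. The cell $Q$ belongs to $\Pi_n$ exactly when $n$ lies in
$$\mathcal N_Q=\{n\in[n_0,n_1]:\ b^{1+\varepsilon}/w_{Q'}\le d_n<b^{1+\varepsilon}/w_Q\}.$$

Define the *cost* of $Q$ as the sum over $n\in\mathcal N_Q$ of its term in (17), multiplied by $1/(\Lambda nd_n)$. Then
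$$(1-\varepsilon)^2\Lambda^{q-1}\sum_nr_n(\delta,f)/n\le\sum_Q\operatorname{cost}(Q). \tag{18}$$

By Assumption 2(a), there is $\eta\in(0,1/2)$ such that the ratio of any two values of $U^{-2k}$ on $S\cap[(1-\eta)x,(1+\eta)x]$ is at least $1-\varepsilon/2$, for every $x\in S$. Put $I=p^2+1$. A cell $Q$ with $\mathcal N_Q\neq\emptyset$ is called *regular* if $|X_P/X_{Q'}-1|\le\eta$ for all cells $P$ at most $I+1$ generations below $Q'$. Otherwise it is called *irregular*.

For every cell define
$$\Delta_Q=|Q|U(X_Q)-\sum_{P\text{ child of }Q}|P|U(X_P).$$
Let $\Delta_{Q,i}$ be the sum of $\Delta_P$ over the cells $i$ generations below $Q$. Concavity and telescoping give
$$\Delta_Q\ge0,\qquad\sum_Q\Delta_{Q,i}\le U^*\quad\text{for each } i\ge0. \tag{19}$$
By (7) and Taylor's formula,
$$\Delta_Q\ge q\,(\min U^{-2k})\sum_{P\text{ child of }Q}|P|(X_P-X_Q)^2, \tag{20}$$
where the minimum is over the interval spanned by these $X_P$.

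*Step 2: irregular cells.* Here take $\lambda_Q=\lceil\sqrt\Lambda\rceil$. For $n\in\mathcal N_Q$,
$$n|Q|^pX_Q^2=\Lambda(w_Qd_n)^p\le C_b\Lambda.$$
By Lemma 2(c), the term of $Q$ in (17) is at most $C_b\sqrt\Lambda$. Also $\sum_{n\in\mathcal N_Q}1/(nd_n)\le Cw_{Q'}$.

Because $Q$ is irregular, some step from parent to child within $I+1$ generations below $Q'$ changes $X$ by more than $\eta X_{Q'}/(I+1)$. All values of $X$ in these generations are at most $b^{I+1}X_{Q'}$, and $U(x)^{-2k}\ge x^{2q-2}/C$. So (20) gives
$$w_{Q'}\le C_b\sum_{i\le I}\Delta_{Q',i}.$$
Each $Q'$ has $b$ children. By (19), the total cost of the irregular cells is at most $C_b\Lambda^{-1/2}$, which tends to zero.

*Step 3: a bound summed over regular cells.* For regular $Q$ we have $b/2\le w_{Q'}/w_Q\le2b$. Put $\theta=p\log(3b)/\Lambda$. Then
$$w_Qd_n\ge b^\varepsilon/2\quad\text{on }\mathcal N_Q,\qquad\sum_{n\in\mathcal N_Q}1/n\le\theta\Lambda. \tag{21}$$

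For any cell $Q$, let $\tau_Q$ be $\theta$ times the number of its regular strict ancestors. Along a branch, the intervals of values of $\log d_n$ that define the sets $\mathcal N_Q$ are disjoint. For regular cells they have length at least $\log(b/2)$ and meet a fixed interval of length $q\Lambda$. A branch therefore has at most $2+q\Lambda/\log(b/2)$ regular cells. For large $b$ and $\Lambda$, it follows that $\tau_Q\le1+\varepsilon$ for all $Q$. Set
$$T=1+2\varepsilon,\qquad V_Q=|Q|(T-\tau_Q)^{1-q}U(X_Q),\qquad a_Q=\frac{U(X_Q)^p}{T-\tau_Q}.$$

Let $g_{Q,i}$ be the function equal to $X_P-X_{P'}$ on each cell $P$ that lies $i+1$ generations below $Q$, with $Q$ mapped affinely onto $[0,1)$. It has mean zero on each of $b^i$ equal subintervals. By (16),
$$F_Q=\sum_{i\ge0}Jg_{Q,i}\qquad\text{in } L_2,\text{ modulo }\mathcal P_k. \tag{22}$$

The difference $V_Q-\sum_{P\text{ child of }Q}V_P$ is nonnegative for every $Q$. For regular $Q$ it equals
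$$|Q|U(X_Q)\{(T-\tau_Q)^{1-q}-(T-\tau_Q-\theta)^{1-q}\}+(T-\tau_Q-\theta)^{1-q}\Delta_Q.$$
The first term is at least $(1-q)\theta a_Q^q|Q|$. Since $a_Q^{q-1}=(T-\tau_Q)^{1-q}U(X_Q)^{-2k}$, (20) shows that the second is at least $(1-\varepsilon)qa_Q^{q-1}|Q|\,\|g_{Q,0}\|^2$ for large $\Lambda$. Telescoping gives
$$\sum_{Q\text{ regular}}|Q|\Big\{(1-q)\theta a_Q^q+qa_Q^{q-1}\|g_{Q,0}\|^2\Big\}\le\frac{TU^*}{1-\varepsilon}. \tag{23}$$

We also need bounds for the finer increments. Apply (19) and (20), using regularity when $i<I$ and the bound $X_P\le b^{i+1}X_Q$ in general. This gives
$$\sum_{Q\text{ regular}}|Q|\,qa_Q^{q-1}\|g_{Q,i}\|^2\le
\begin{cases}3U^*,&i<I,\\ Cb^{(i+1)(2-2q)},&i\ge I.\end{cases} \tag{24}$$

*Step 4: the cost of regular cells.* Call $n\in\mathcal N_Q$ *early* if $w_Qd_n\le b^{1-\varepsilon}$, and *late* otherwise. Take
$$\lambda_Q=\big\lceil(pa/\pi^{2k})^q|Q|d_n\big\rceil,\qquad 
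a=\begin{cases}a_Q,&n\text{ early},\\ a_Q/\varepsilon,&n\text{ late}.\end{cases}$$
Before rounding, this cutoff lies between $w_Qd_n/C$ and $Cw_Qd_n$. By (21) it is large when $b$ is large. The terms of (17) other than the bias therefore total at most $(1+\varepsilon)(1-q)\kappa a^q|Q|d_n$. The late $n$ satisfy $\sum1/n\le2\varepsilon\theta\Lambda$. So these terms contribute to the cost of $Q$ at most
$$(1+\varepsilon)(1+2\varepsilon^{1-q})\,\kappa(1-q)\theta a_Q^q|Q|. \tag{25}$$

By (6), the bias contributes at most $|Q|\{B_Q^{\rm e}(F_Q)+B_Q^{\rm l}(F_Q)\}$. Here $B_Q^{\rm e}$ and $B_Q^{\rm l}$ are the forms of Lemma 2 for the early and the late $n$, with $\lambda^*=Cb^{1-\varepsilon}$ and $\lambda^*=Cb^{1+\varepsilon}$ respectively. Lemma 2(a), (b) and (24) give the following bounds on $\sum_{Q\text{ regular}}|Q|B_Q(Jg_{Q,i})$.

| | early | late |
|---|---|---|
| $i=0$ | $\kappa\sum_Q\lvert Q\rvert\, qa_Q^{q-1}\lVert g_{Q,0}\rVert^2$ | $3\kappa\varepsilon^{1-q}U^*$ |
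| $i=1$ | $Cb^{-\varepsilon}$ | $3\kappa\varepsilon^{1-q}U^*$ |
| $2\le i<I$ | $Cb^{-\varepsilon}$ | $Cb^{\varepsilon-1}$ |
| $i\ge I$ | $Cb^{-2q(i-p^2)}$ | $Cb^{-2q(i-p^2)}$ |

The last row uses $\lambda^*\le Cb^2$ and $b^{4k-2i}\,b^{(i+1)(2-2q)}\le b^{2p-2qi}$.

Insert (22) and apply Minkowski's inequality to the sum over $i$ in each column. The square roots of the entries containing $b$ have a sum that tends to zero as $b\to\infty$. The other entries are bounded. For large $b$ the total bias cost is therefore at most
$$\kappa\sum_{Q\text{ regular}}|Q|\,qa_Q^{q-1}\|g_{Q,0}\|^2+12\kappa\varepsilon^{1-q}U^*+\varepsilon. \tag{26}$$

Combine Step 2 with (18), (23), (25) and (26), and use $\sum_n1/n=\Lambda+o(1)$. We obtain
$$(1-\varepsilon)^2\limsup\Lambda^qR_{\rm av}(\mathbf F)\le\frac{(1+\varepsilon)(1+2\varepsilon^{1-q})(1+2\varepsilon)}{1-\varepsilon}\,\kappa U^*+12\kappa\varepsilon^{1-q}U^*+\varepsilon.$$
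Let $\varepsilon\downarrow0$. □

### Linear procedures

Let $R^L_{\rm av}$ be defined like $R_{\rm av}$, with each $\delta_n$ required to be an affine function of the data.

**THEOREM 3.** *For every class in Example 1, $\Lambda^qR^L_{\rm av}(\mathbf F)\to\kappa M^{2q}$.*

**PROOF.** For the upper bound, use one filter on $[0,1)$ with the cutoff of Lemma 2, taking $\ell=1$ and $a=M^2$. By (14) and Lemma 2(a), $\Lambda^q$ times its averaged risk is at most
$$(1-q)\kappa M^{2q}+q\kappa M^{2q-2}\|f^{(k)}\|^2+o(1)\le\kappa M^{2q}+o(1).$$

For the lower bound, take $M=1$ and $x_0=0$ in the construction preceding Theorem 1. Use amplitudes $\alpha_Q=c_Q(1-X_Q^2)$, with constants $c_Q\ge0$ chosen level by level. If $EX_Q^2\le1-\varepsilon$, choose $c_Q$ so that $E\alpha_Q^2=(1-2\varepsilon)/m_*$. Otherwise put $c_Q=0$. Jensen's inequality gives $c_Q^2\le1/(\varepsilon^2m_*)$. Thus all $X_Q$ stay in $(-1,1)$ for large $m_*$, and $f\in\mathbf F$.

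The function $\psi(t)=E\bar G(t)^2$ is constant on the children of $[0,1)$ and has integral at most $1$. Along the branch of a uniform random point,
$$EX_Q^2\le(1-2\varepsilon)\,m_*^{-1}\sum_{m<m_*}\psi_m,$$
where $\psi_m$ is the value of $\psi$ on the child selected at step $m$. The $\psi_m$ are i.i.d. By the law of large numbers, the cells with $c_Q=0$ cover a set of measure $o(1)$.

The terms $\alpha_Q\bar G_Q$ are centered and mutually uncorrelated. By (11), when $c_Q\ne0$ their covariance is at least $(1-3\varepsilon)m_*^{-1}\operatorname{Cov}G$. The risk of an affine estimator is quadratic in $f$, so its Bayes risk is the same under the centered Gaussian prior with the same covariance.

Fix $n$. Under that Gaussian prior, $f$ is the sum of two independent parts. The first consists of copies of $\{(1-3\varepsilon)/m_*\}^{1/2}JG$ on the tuned cells with $c_Q\neq0$. Reveal the second part and apply (9). Then $n$ times the Bayes risk is at least
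$$(1-3\varepsilon-o(1))\{\kappa(1-3\varepsilon)^q-\varepsilon\}\,d_n .$$
The prior does not depend on $n$, so we may average over $n$ and let $\varepsilon\downarrow0$. □

**EXAMPLE 1** (Continued). Theorems 1 and 2, with $M'\downarrow M$, prove (2) for every class between $\mathbf F_1(k,M)$ and $\mathbf F^1(k,M)$. With Theorem 3 they give
$$R^L_{\rm av}(\mathbf F)/R_{\rm av}(\mathbf F)\to\gamma^{-q}.$$
For $k=1$ we have $\gamma=16/(3\pi^2)$, and
$$\lim\Lambda^{1/3}R_{\min}(\mathbf F)=\lim\Lambda^{1/3}R_{\rm av}(\mathbf F)=\Big(\frac{128M^2}{81\sqrt3\,\pi}\Big)^{1/3}=0.6622\ldots M^{2/3}.$$
Low's class $\{0\le f'\le M\}$ is a translate of $\mathbf F^1(1,M/2)$, so it has the same constant with $M/2$ in place of $M$. For $k\ge2$ the beta function in $\gamma$ exceeds $\mathrm B(\frac12,1)=2$. Hence $\gamma<1$, and affine procedures are strictly suboptimal, for every $k$.

**EXAMPLE 2** (Continued). Theorem 1 gives the lower bound $\kappa\{M'v(-1+M/M')\}^{2q}$. By (8) this tends to $\kappa\{pM^2/(p-2)\}^q$ as $M'\to\infty$. Theorem 2 gives the same value as $s\downarrow0$, which proves (3). In particular, for nondecreasing functions with total increase at most $M$,
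$$\lim\Lambda^{1/3}R_{\min}=\lim\Lambda^{1/3}R_{\rm av}=\Big(\frac{8\pi M^2}{9\sqrt3}\Big)^{1/3}.$$

For $M=1$ the first few constants are as follows.

| $k$ | Example 1 | Example 1, affine | ratio $\gamma^{-q}$ | Example 2 |
|---|---|---|---|---|
| 1 | 0.662 | 0.813 | 1.228 | 1.173 |
| 2 | 0.509 | 0.590 | 1.159 | 0.654 |
| 3 | 0.458 | 0.512 | 1.119 | 0.537 |
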